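# Piecewise Constant Prediction with a Random Phase

Claude

*Autonomous unpublished manuscript*

***Abstract*—A predictor that may be revised only once every $T$ symbols is known to pay a factor $T$ in minimax redundancy, and a factor $\sqrt T$ in minimax Hamming regret. Both factors are shown to disappear when the block grid is shifted by one uniformly random offset. On a fixed alphabet of size $k$, the minimax expected redundancy for individual sequences becomes $\frac{k-1}{2}\ln n+\Theta(T)$, up to an additive constant. Cover's regret $\sqrt{n/(2\pi)}$ remains achievable with blocks of length almost $\sqrt n$. More generally, for predictions of random age, the exact effective block length is determined by the zeros of the age generating function in the unit disk.**

## I. Introduction

Consider a predictor that reads a sequence $x^n$ over an alphabet of size $k$, and commits to a prediction before each symbol. Its *regret* is its cumulative loss minus that of the best constant prediction for $x^n$. For binary sequences and Hamming loss, the minimax regret is asymptotically $\sqrt{n/(2\pi)}$ [3]. For logarithmic loss, where it is called redundancy, it is $\frac{k-1}{2}\ln n+O(1)$ [4], [5].

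Suppose now that adaptation is costly, so that the prediction is held over blocks of $T$ symbols. For binary sequences, Ordentlich, Weinberger, and Wu [1] showed that this multiplies the two leading terms by $\sqrt T$ and by $T$, respectively. They also showed that the average redundancy for i.i.d. sources keeps its leading term. These results suggest that periodic adaptation is free only under a probabilistic assumption.

The lower bounds in [1], however, use sequences whose runs are aligned with the blocks. We keep the rigid schedule of one update every $T$ symbols, but draw its *phase* uniformly at random, once and independently of the sequence. The sequence remains arbitrary, and the loss is averaged over the $T$ phases only. We show that these $\log_2T$ random bits remove the multiplicative penalty. What remains is an additive term, which in data compression has the same order as the term that i.i.d. sources already impose.

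Shifted grids appear in [1] as a proof device for the i.i.d. case, and batching is also known to have an additive cost for smooth stochastic losses [7]. For individual sequences and $K$ experts, on the other hand, a fixed grid forces regret of order $\sqrt{nT\ln K}$; see [6], which treats arbitrary deterministic schedules. Lazy algorithms [8]–[10] do better with the same expected number of changes, but they switch at irregular times of their own choosing.

A related constraint is delay. A delay of $d$ symbols costs as much as blocks of length $d+1$ [2], and randomization does not help. For variable feedback delays, the usual guarantees depend on the average delay [11]. A random-phase predictor is out of date by $(T-1)/2$ symbols on average, so its escape from the penalty needs an explanation. To give one, let the age of the prediction in force have an arbitrary law $a=(a_0,\dots,a_{T-1})$, with mean $\bar d$. Define

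$$A(z)=\sum_j a_jz^j,\qquad \kappa=1+\sum_{A(\zeta)=0,\ |\zeta|<1}\frac{1-|\zeta|^2}{|1-\zeta|^2}, \tag{1}$$

counting zeros with multiplicity. We show that $\kappa$ is the effective block length. A fixed delay gives $A=z^d$ and $\kappa=d+1$. A random phase gives $A=(1-z^T)/(T(1-z))$, whose zeros all lie on the unit circle, so $\kappa=1$. An age equal to 1 with probability $p$, and to 0 otherwise, gives $\kappa=\max(1,2p)$.

In Section II we treat Hamming loss and expert advice, uniformly in $T$. In Section III we bound the regret in terms of $\kappa$, for every age law and every bounded loss on a finite alphabet. In Section IV we construct an explicit compressor. In Section V we show that $\kappa$ cannot be improved, and that for the two binary losses of [1], staleness is asymptotically free if and only if $A$ has no zero in the open unit disk.

Several ingredients come from elsewhere. Sums of the form (1) govern tracking errors in linear control [12], and the filter in Lemma 2 is in the style of internal model control [13]. Giving extra weight to recent observations is familiar from optimistic online learning [14]. Section II starts from minimax duality, as in [15], and uses a Gaussian potential, as in [16].

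Formally, a strategy is a family of predictions $\phi_s=\phi_s(x^s)$, $s\ge 1-T$, which use no data when $s\le0$. At time $t$ the prediction in force is $\phi_{t-1-D_t}$, where each $D_t$ has law $a$ and does not depend on the sequence. The expected loss is thus

$$\sum_{t=1}^n\sum_j a_j\,\ell(\phi_{t-1-j},x_t).$$

We denote the corresponding minimax regret by $R_a(n)$, and the unconstrained minimax regret by $R(n)$. For uniform $a$ we write $R_T^*(n)$. This is exactly the random-phase problem, since the predictor with phase $\delta$ uses the $\phi_s$ with $s\equiv\delta \pmod T$. Logarithms are natural. We identify a power series with its coefficient sequence, write $*$ for convolution, and write $\|\cdot\|_1$ for the sum of the absolute coefficients. Other notation is local to each section unless stated otherwise.

## II. Random-phase minimax prediction

In this section there are $K\ge2$ experts with losses in $\{0,1\}$, and a prediction is a distribution on the experts. Let $\gamma_K\le\sqrt{2\ln K}$ be the expected maximum of $K$ independent standard Gaussians. All implied constants in this section are absolute.

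**Theorem 1.** *For all $n\ge T\ge2$ and $0<\epsilon\le1$,*

$$\frac T4\min\{\lfloor\log_2K\rfloor,\lfloor n/T\rfloor\}\le R_T^*(n)\le(1+2\epsilon)\gamma_K\sqrt{\frac n2}+O\!\left(\frac{T\ln^2T\,\ln K}{\epsilon}\right).$$

**Corollary 1.** *For binary Hamming loss, $R_T^*(n)\sim\sqrt{n/(2\pi)}$ whenever $T\ln^2T=o(\sqrt n)$. This fails when $T/\sqrt n\to\infty$ and $T\le n$.*

The first assertion follows from $\gamma_2=1/\sqrt\pi$ and $R_T^*\ge R$. For the second, one of the two constant sequences forces regret at least $T/4$.

The idea of the proof is that a random sequence can have excess variance only if it is predictable at some of the phases. We measure this with an energy. Let $H=\sum_{l=1}^{T-1}1/l$. For $f:\mathbb Z_T\to\mathbb R$, put

$$\hat f_l=\frac1T\sum_jf_je^{-2\pi \mathrm i jl/T},\qquad \mathcal E(f)=\frac{2H}{T}\sum_{l=1}^{T-1}l(T-l)|\hat f_l|^2 .$$

This quadratic form is invariant under rotations of $\mathbb Z_T$.

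**Lemma 1.** *(a) For every $j$, $(f_j-\hat f_0)^2\le\mathcal E(f)$.*

*(b) Let $|y_{j+1}-y_j|\le1$ for $0\le j<T$, and put $f=(y_0,y_1,\dots,y_{T-1})$ and $f'=(y_T,y_1,\dots,y_{T-1})$. Then $\mathcal E(f)$ and $\mathcal E(f')$ are at most $\mathcal E_*\triangleq T^2H^2$, and $|\mathcal E(f')-\mathcal E(f)|\le H^2|y_T-y_0|$.*

*Proof:* Part (a) is the Cauchy–Schwarz inequality, since $\sum_l1/(l(T-l))=2H/T$.

For (b), write $\tilde l=\min(l,T-l)$, so that $\sin(\pi l/T)\ge2\tilde l/T$ and $\sum_l1/\tilde l\le2H$. Both vectors have cyclic variation at most $2T$. Their $l$-th Fourier coefficients are therefore at most $T/(2\tilde l)$ in modulus, which gives the bound $\mathcal E_*$.

Parseval's identity for the indicator of $l$ consecutive residues gives $\sum_{j=1}^{T-1}\sin^2(\pi jl/T)/\sin^2(\pi j/T)=l(T-l)$. Hence

$$\mathcal E(f)=\frac{H}{2T^2}\sum_{i}\sum_{j=1}^{T-1}\frac{(f_{i+j}-f_i)^2}{\sin^2(\pi j/T)}.$$

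Pairing $j$ with $T-j$, we obtain

$$\mathcal E(f')-\mathcal E(f)=\frac{H(y_0-y_T)}{T^2}\sum_{j=1}^{T-1}\frac{y_j+y_{T-j}-y_0-y_T}{\sin^2(\pi j/T)}.$$

Each numerator has modulus at most $2\tilde j$, so the sum has modulus at most $T^2H$. □

*Proof of Theorem 1:* For the lower bound, let $m$ be the minimum in the statement, and begin with $2^m$ surviving experts. At the start of each of the first $m$ intervals of length $T$, eliminate a uniformly random half of the survivors. Survivors lose 0 and all other experts lose 1. In each interval, at least $T/2$ rounds on average use a prediction made before the elimination. Such a prediction has expected loss at least $1/2$, while the best expert loses nothing.

For the upper bound, let $S_t\in\mathbb R^K$ be the vector of cumulative gains, where a gain is one minus a loss. Set $S_t=0$ for $t\le0$ and $S_t=S_n$ for $t\ge n$. The predictor gains $\sum_s\phi_s\cdot(S_{s+T}-S_s)/T$. By the minimax theorem,

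$$R_T^*(n)=\max E\Big[\max_iS_{n,i}-\sum_{s=1-T}^{n-1}\max_i\mu_{s,i}\Big],\qquad \mu_s=\frac{E_sS_{s+T}-S_s}{T}. \tag{2}$$

The outer maximum is over laws of the sequence, and $E_s$ denotes conditioning on the first $s$ rounds. Fix such a law.

*The profile.* Define $f_s:\mathbb Z_T\to\mathbb R^K$ by $f_s(u\bmod T)=E_sS_u$ for $s\le u<s+T$. Then $f_{1-T}\equiv0$ and $f_n\equiv S_n$. We pass from $f_s$ to $f_{s+1}$ in two steps. The *drift step* replaces the entry $S_s$ by $E_sS_{s+T}$, and so adds $\mu_s$ to the mean of the profile. The *innovation step* adds a profile $d$ with $E_sd=0$, and occurs only for $s\ge0$. We write $f^{ij}$ for the difference of coordinates $i$ and $j$. Lemma 1(b) applies to each $f^{ij}$ in the drift step.

*The potential.* Let $\eta=c\epsilon/(TH^2)$, where $c$ is a small absolute constant. The implied constants below do not depend on $c$ until it is fixed at the end. For a standard Gaussian vector $G$, put

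$$V(v,z)=\frac1\eta E\ln\sum_i e^{\eta(z_i+\sqrt v\,G_i)} .$$

Let $q$ be the random probability vector proportional to these exponentials, and let $w_{ij}(v,z)=\eta E[q_iq_j]$. With sums taken over $i<j$, define

$$W=\sum w_{ij},\qquad L(y)=\sum w_{ij}|y_i-y_j|,\qquad Q(y)=\sum w_{ij}(y_i-y_j)^2 .$$

The Hessian form of $V$ in $z$ is $Q$, and $\partial_vV=W\le\eta$. Since $|y_i-y_j|\le(\max y-y_i)+(\max y-y_j)$, we also have

$$\nabla V\cdot y\le\max_iy_i-L(y)/\eta. \tag{3}$$

Let $\bar y=q\cdot y$. The first two derivatives of $q_iq_j$ in the direction $y$ are

$$\eta q_iq_j(y_i+y_j-2\bar y)\quad\text{and}\quad \eta^2q_iq_j\big[(y_i+y_j-2\bar y)^2-2\operatorname{Var}_qy\big].$$

Moreover,

$$\sum q_iq_j|y_i+y_j-2\bar y|\le2\sum q_iq_j|y_i-y_j|,\qquad \sum q_iq_j(y_i+y_j-2\bar y)^2\le\operatorname{Var}_qy,$$

and $Q(y)=\eta E\operatorname{Var}_qy$. For $\|y\|_\infty\le T$ and $w'_{ij}=w_{ij}(v,z+y)$, integration along the segment therefore gives

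$$\begin{gathered}w'_{ij}=(1+O(c\epsilon))w_{ij},\qquad \sum|w'_{ij}-w_{ij}|=O(\eta L(y)),\\ \sum\frac{(w'_{ij}-w_{ij})^2}{w_{ij}}+\sum|w'_{ij}-w_{ij}-\nabla w_{ij}\cdot y|=O(\eta^2Q(y)).\end{gathered} \tag{4}$$

The bound on the sum of squares also uses Cauchy–Schwarz. By the heat equation, the same second derivatives give $\sum|\partial_vw_{ij}|=O(\eta^2W)$.

For a profile $f$ with mean $Z$, define

$$\Psi(v,f)=V(v,Z)+\frac4\epsilon\sum\big(\mathcal E_*-\mathcal E(f^{ij})\big)w_{ij}(v,Z).$$

*The drift step.* Since $\mu_s\in[0,1]^K$, we have $Q(\mu_s)\le L(\mu_s)$. By (3), $V$ increases by at most $\max_i\mu_{s,i}-L(\mu_s)/\eta+O(L(\mu_s))$. By Lemma 1(b) and (4), the second term of $\Psi$ increases by at most

$$O\big((TH^2+\eta\mathcal E_*)/\epsilon\big)L(\mu_s)=O(c/\eta)L(\mu_s).$$

For small $c$, the increase of $\Psi$ is thus at most $\max_i\mu_{s,i}$.

*The innovation step.* Let $X$ be the mean of $d$, so that $\|X\|_\infty\le T$. Put $Y=\sum w_{ij}\mathcal E(d^{ij})$, with weights evaluated just before this step. One entry of $d$ is $\xi=S_{s+1}-E_sS_{s+1}$. Differences of one-round gains lie in $[-1,1]$, so $E_sQ(\xi)\le W$. By Lemma 1(a), $Q(X-\xi)\le Y$, and hence

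$$E_sQ(X)\le(1+\epsilon)W+\frac2\epsilon E_sY. \tag{5}$$

Expand $\mathcal E(f^{ij}+d^{ij})$ as a quadratic form. By (4) and $E_sd=0$, the expected change of $\Psi$ has four parts.

- The change of $V$ is at most $(\frac12+O(c\epsilon))E_sQ(X)$.
- Changing the weights, with the energies held fixed, contributes $O(\eta^2\mathcal E_*/\epsilon)E_sQ(X)=O(c\epsilon)E_sQ(X)$.
- The cross terms have mean zero under the old weights. By Cauchy–Schwarz, under the new weights they contribute $O(\eta\sqrt{\mathcal E_*}/\epsilon)E_s\sqrt{YQ(X)}=O(c)E_s[\epsilon Q(X)+Y/\epsilon]$.
- The terms quadratic in $d$ contribute at most $-(2/\epsilon)E_sY$.

By (5), for small $c$ the total is at most $(1+2\epsilon)W/2$.

Next, $\partial_v\Psi\ge(1-O(c\epsilon))W$. Also, $W$ changes only by a factor $1+O(c\epsilon)$ when $Z$ moves by $X$ and $v$ moves by at most 2. Lowering $v$ by $(1+3\epsilon)/2$ after each innovation therefore cancels the expected increase.

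Fix $c$, and start from $v_0=(1+3\epsilon)n/2$. The final potential is at least $\max_iS_{n,i}$. Hence (2) is at most

$$\Psi(v_0,0)\le\gamma_K\sqrt{v_0}+\frac{\ln K}{\eta}+\frac{4\eta\mathcal E_*}{\epsilon},$$

which proves the theorem. □

## III. Stale prediction in general games

We now fix an age law $a$ and allow any bounded loss on a finite alphabet. We identify a possibly mixed action with its loss vector. After rescaling, the actions form a compact convex set $\mathcal B\subseteq[0,1]^k$.

**Theorem 2.** *For every such game and every $\epsilon>0$,*

$$R_a(n)\le(\kappa+\epsilon)\,R(\lceil n/\kappa\rceil)+O(n^{2/5}),$$

*where the implied constant depends only on $a$, $k$, and $\epsilon$.*

**Corollary 2.** *For every such game and fixed $T$, $R_T^*(n)=R(n)+o(\sqrt n)$. If each update also takes $d$ symbols to come into force, the minimax regret is $(d+1)R(\lfloor n/(d+1)\rfloor)+o(\sqrt n)$.*

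Indeed, in this case $\kappa=d+1$, and $R(n)=O(\sqrt n)$ by online gradient descent [17]. The lower bound is the argument of [2]. On a sequence that is constant over blocks of length $d+1$, the average action within a block depends only on earlier blocks, and so defines an ordinary strategy.

To prove the theorem, we feed filtered counts to an unconstrained strategy. Let $e_t$ be the indicator vector of $x_t$, with $e_t=0$ for $t\le0$, and let $N_t=\sum_{u\le t}e_u$. For a filter $h$, put

$$\tilde N_s=N_s+(h*e)_s,\qquad g=\frac{1-A}{1-z},\qquad\psi=z(g-Ah).$$

If $D$ has law $a$, then $g_j=\Pr(D>j)$. Therefore

$$N_{t-1}-E\tilde N_{t-1-D}=(\psi*e)_t,\qquad \psi(1)=\bar d-h(1). \tag{6}$$

This notation is also used in Section IV.

**Lemma 2.** *We have $\kappa\le1+\bar d$. For each $\epsilon>0$ there are $\lambda\in[\kappa,\kappa+\epsilon]$ and a real filter $h$, with exponentially decaying coefficients, such that*

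$$\operatorname{Re}\psi(z)\le\psi(1)=\frac{\lambda-1}2\qquad\text{for }|z|=1 .$$

*Proof:* Let $B(z)=\prod_\zeta(z-\zeta)/(1-\bar\zeta z)$, over the zeros in (1), and let $C_0=A/B$. Both have real coefficients, $B(1)=C_0(1)=1$, and $B'(1)=\kappa-1$. The polynomial $C_0$ has no zero in the open disk, and $|C_0|=|A|\le1$ on the circle. A real function that is at most 1 on $[0,1]$ and equals 1 at 1 has nonnegative derivative there. By the maximum principle, then, $C_0'(1)\ge0$, and so $\kappa-1\le A'(1)=\bar d$.

For $\gamma>0$, the Fejér–Riesz theorem gives a real polynomial $C$, without zeros in the closed disk, such that $C(1)=1$ and

$$|C|^2=|A|^2+\gamma|1-z|^4\qquad\text{for }|z|=1.$$

Let $w=zA/C$ and $\lambda=w'(1)=\kappa+(C_0/C)'(1)$. Since $|C_0/C|\le1$, we have $\lambda\ge\kappa$.

As $\gamma\to0$, the polynomials $C$ have bounded degree and bounded coefficients. Any limit has modulus $|A|$ on the circle, equals 1 at 1, and has no zero in the open disk, by Hurwitz's theorem. These properties determine $C_0$. Hence $\lambda\to\kappa$.

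On the closed disk, $|w|<1$ except at $z=1$. Consequently,

$$h=\frac{\lambda}{C-zA}-\frac1{1-z}$$

is analytic near the closed disk, because the two poles at 1 cancel. For this filter, $\psi=z/(1-z)-\lambda w/(1-w)$. On the circle,

$$\operatorname{Re}\psi=\frac{\lambda-1}2-\frac{\lambda(1-|w|^2)}{2|1-w|^2}.$$

The subtracted term is nonnegative and tends to 0 as $z\to1$. □

*Proof of Theorem 2:* Let $\Phi(v)=\min_{b\in\mathcal B}b\cdot v$, and let $\mathbf 1_x$ be the indicator vector of $x$. Define the usual value functions

$$W_0=-\Phi,\qquad W_{m+1}(v)=\min_{b\in\mathcal B}\max_x\,[b_x+W_m(v+\mathbf 1_x)].$$

By induction, they are convex and 1-Lipschitz in the $\ell_1$ norm. Also $|W_{m+1}-W_m|\le2$ and $W_m(0)=R(m)$. The sequence $R(m)$, $m\ge1$, is nonnegative. It is nondecreasing, since no action is strictly better than the current leader on every symbol.

Interpolate $W_\tau$ linearly in $\tau\ge0$. Assume $n$ is large, let $\rho=n^{2/5}$, and put

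$$U(\tau,v)=E\,W_{\tau+\rho\xi_0}(v+\rho\xi),$$

where $(\xi_0,\xi)$ has a fixed smooth density supported in $[1,2]^{1+k}$. On $\tau>-\rho$, the function $U$ is convex in $v$, and its derivatives of order $i\ge1$ are $O(\rho^{1-i})$. For $\tau\ge0$ it is within $O(\rho)$ of $W_\tau$.

The set $\mathcal B+\mathbb R_+^k$ is closed and convex, so interpolation and averaging preserve the minimax inequality. Thus, at each point $P=(\tau,v)$ used below, there is an action $b(P)$ such that

$$b(P)_x\le U(P)-U\big(P+(-1,\mathbf 1_x)\big)\quad\text{for all }x. \tag{7}$$

Take $h$ and $\lambda$ from Lemma 2, and define

$$P_t=\frac{(n-t,\,N_t)}\lambda,\qquad\tilde P_s=\frac{(n-s-h(1),\,\tilde N_s)}\lambda,\qquad\phi_s=b(\tilde P_s).$$

Let $u_t=(-1,e_t)$. Then $P_t=P_{t-1}+u_t/\lambda$ and $\tilde P_{t-1-D}=P_{t-1}+O(1)$. Expanding (7) at $P_{t-1}$ shows that the expected loss at time $t$ is at most

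$$\lambda[U(P_{t-1})-U(P_t)]+u_t^\top\nabla^2U(P_{t-1})\Big(P_{t-1}-E\tilde P_{t-1-D}-\frac{\lambda-1}{2\lambda}u_t\Big)+O(\rho^{-2}). \tag{8}$$

Put $p=\psi-(\lambda-1)/2$. By (6), the vector in parentheses is $(0,(p*e)_t)/\lambda$. The middle term of (8) is therefore

$$\lambda^{-1}\big[e_t^\top G_t(p*e)_t-m_t\cdot(p*e)_t\big],$$

where $G_t=\nabla_v^2U(P_{t-1})\succeq0$ and $m_t=\partial_\tau\nabla_vU(P_{t-1})$. Both are $O(\rho^{-1})$, and both change by $O(\rho^{-2})$ per round.

Since $p(1)=0$, the partial sums of $p*e$ are bounded. Summation by parts gives $\sum_tm_t\cdot(p*e)_t=O(\rho^{-1}+n\rho^{-2})$.

For the other sum, let $y_t=G_t^{1/2}e_t$ for $1\le t\le n$, and $y_t=0$ otherwise. Parseval's identity and $\operatorname{Re}p\le0$ give $\sum_ty_t\cdot(p*y)_t\le0$. For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ in operator norm [18, Theorem X.1.1]. Hence

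$$e_t^\top G_te_{t-j}-y_t\cdot y_{t-j}=O(\sqrt j\,\rho^{-3/2}).$$

As $p_j$ decays exponentially, $\sum_te_t^\top G_t(p*e)_t\le O(n\rho^{-3/2})$.

Summing (8), the total loss is at most $\Phi(N_n)+\lambda W_{n/\lambda}(0)+O(\rho+n\rho^{-3/2})$. Finally, $W_{n/\lambda}(0)\le R(\lceil n/\kappa\rceil)$. □

## IV. Random-phase minimax data compression

Logarithmic loss is unbounded, and its minimax regret is far below the error term of Theorem 2. It needs its own construction.

**Theorem 3.** *(a) For all $n,T\ge1$ and $k\ge2$,*

$$R_T^*(n)\le\frac{k-1}2\ln n+CkT,$$

*where $C$ is an absolute constant. The bound is attained by an explicit strategy that does not depend on $n$. Conversely, for $n\ge2T$,*

$$R_T^*(n)\ge\frac{k-1}2\ln n+c_kT-C_k,$$

*where $c_k>0$ and $C_k$ depend only on $k$.*

*(b) For every age law, $R_a(n)\le(\kappa+o(1))\frac{k-1}2\ln n$.*

The strategy is a Krichevskii–Trofimov estimator [5] applied to filtered counts, where the filter for a symbol sharpens as its count grows. We first need a quantitative form of Lemma 2.

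**Lemma 3.** *Let $a$ be uniform. For every integer $J\ge1$ there is a real polynomial $h$, with $\deg h$ and $\|h\|_1$ at most $11TJ^{3/2}$, such that $\psi(1)=0$ and $\operatorname{Re}\psi\le5T/\sqrt J$ on the unit circle.*

*Proof:* Write $u=z^T$, and let

$$\alpha(z)=zg-\bar d\,zA=\sum_{j=1}^T\frac{T+1-2j}{2T}z^j .$$

Then $\|\alpha\|_1\le T/2$, $\|(1-z)\alpha\|_1\le2$, and $\alpha(1)=0$. At any other $T$-th root of unity $\zeta$, we have $\alpha(\zeta)=\zeta/(1-\zeta)$, which has real part $-1/2$. Since $|\alpha'|\le T^2/2$, comparison with the nearest root gives $\operatorname{Re}\alpha\le T|1-u|$ on the circle.

Let $P(u)=J^{-1}\sum_{j<J}u^j$ and $b=P(1-P)$. On the circle, write $|b|^2=r_0+2\operatorname{Re}\sum_{j\ge1}r_ju^j$. Here $r_0\le4/J$, since $|b|\le2|P|$. Define $Q(u)=r_0u+2\sum_{j\ge1}r_ju^j$. Then

$$Q(0)=Q(1)=0,\qquad\deg Q\le2J,\qquad\|Q\|_1\le8,\qquad\operatorname{Re}Q\ge|b|^2-8/J .$$

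Set

$$h=\bar d+\frac{T(1-z)\alpha(z)}{z}\left[\frac{1-P(u)}{1-u}+\frac{\sqrt J}{T}\,\alpha(1/z)\frac{Q(u)}{1-u}\right].$$

Because $u(1-u)$ divides $Q$, this is a polynomial in $z$ of degree at most $2JT$. Any polynomial $f$ with $f(1)=0$ satisfies $\|f/(1-u)\|_1\le\frac12\|f\|_1\deg f$. Thus $\|h\|_1\le T+2T(J+4J^{3/2})$.

Substitution gives, on the circle,

$$\psi=\alpha P(u)-\frac{\sqrt J}T|\alpha|^2Q(u),$$

so $\psi(1)=0$. Now use $P=|P|^2+P(1-\bar P)$ and $|1-u||P|^2\le2/J$ to obtain

$$\operatorname{Re}\psi\le\frac{2T}J+|\alpha b|-\frac{\sqrt J}T|\alpha b|^2+\frac{2T}{\sqrt J}\le\frac{5T}{\sqrt J}.\qquad\square$$

*Proof of Theorem 3:* We prove both upper bounds together, with absolute implied constants. Let $M_i=2^iM_0$, $i\ge0$, be integers. Suppose we have real polynomials $h_i$, numbers $\epsilon_i\ge0$, and nondecreasing $L_i\in[T,M_i/8]$ such that

$$\deg h_i,\ \|h_i\|_1\le L_i,\qquad\max_{|z|=1}\operatorname{Re}\psi_i\le\frac{\kappa-1}2+\epsilon_i,\qquad\psi_i(1)\ge\frac{\kappa-1}2-\epsilon_i. \tag{9}$$

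Then $\deg\psi_i$ and $\|\psi_i\|_1$ are at most $2L_i$. Put $\Delta=\sum_{i:M_i<n}(\epsilon_i+L_i^2/M_i)$.

*The strategy.* Fix a symbol $x$, and let $t_1<t_2<\cdots$ be its occurrence times. Occurrence $m$ belongs to *epoch* $i(m)=i$ if $M_i<m\le M_{i+1}$. Define

$$\tilde N_s(x)=N_s(x)+\sum_{m>M_0,\ t_m\le s}(h_{i(m)})_{s-t_m}.$$

Suppose $N_s(x)$ lies in epoch $i$. Only epochs $i-1$ and $i$ can contribute to the sum, since $\deg h_{i'}\le M_{i'}/8$ for every $i'$. Hence

$$|\tilde N_s(x)-N_s(x)|\le2L_i\le N_s(x)/4. \tag{10}$$

Let $\sigma_s=s+2T$, and set

$$c_s(x)=\tilde N_s(x)+\frac\kappa2+\frac{T}{(1+\ln(\sigma_s/T))^2}+\sigma_s\,1\{x_s=x,\ N_s(x)\le M_0\},$$

where the indicator is 0 for $s\le0$. The prediction is $\phi_s(x)=c_s(x)/Z_s$, with $Z_s=\sum_xc_s(x)$. The last two terms of $c_s$ control the first $M_0$ occurrences of each symbol.

*The numerators.* Let $m$ be in epoch $i$, and put $s=t_m-1-D$ and $\nu_m=m-\frac12$. By (10) and $\kappa\le T$, the variable $Y=\tilde N_s(x)+\kappa/2-\nu_m$ satisfies $|Y|\le4L_i\le\nu_m/2$. Thus

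$$-\ln c_s(x)\le-\ln\nu_m-Y/\nu_m+Y^2/\nu_m^2.$$

Applying (6) to each occurrence separately gives

$$E\ln\frac{\nu_m}{c_s(x)}\le\frac1{\nu_m}\Big[\sum_{m'<m}\psi^{(m')}_{t_m-t_{m'}}-\frac{\kappa-1}2\Big]+O(L_i^2/M_i^2), \tag{11}$$

where $\psi^{(m')}=\psi_{i(m')}$ for $m'>M_0$, and $\psi^{(m')}=zg$ otherwise.

Sum (11) over epoch $i$. Only pairs with $m-m'\le2L_i$ contribute. At most $2L_i$ of the relevant $m'$ precede the epoch, and each contributes at most $2L_i/M_i$ in total. For pairs inside the epoch, replacing $1/\nu_m$ by $(\nu_m\nu_{m'})^{-1/2}$ changes each weight by $O(L_i/M_i^2)$, and so changes the sum by $O(L_i^2/M_i)$.

The resulting sum over pairs is $\sum_ty_t(\psi_i*y)_t$, where $y_{t_m}=\nu_m^{-1/2}$ for $m$ in the epoch and $y=0$ elsewhere. By Parseval's identity and (9), it is at most $(\frac{\kappa-1}2+\epsilon_i)\sum_m1/\nu_m$. The epoch therefore contributes $O(\epsilon_i+L_i^2/M_i)$.

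Let $I$ be an upper bound, valid for every symbol and sequence, on the sum of the left side of (11) over $m\le M_0$. By concavity, $\sum_{m\le N}\ln\nu_m\ge\int_0^N\ln u\,du=N\ln N-N$. Hence

$$-\sum_tE\ln c_{t-1-D}(x_t)\le n-\sum_xN_n(x)\ln N_n(x)+kI+O(k\Delta). \tag{12}$$

*The denominators.* Let $\omega_s=\Pr(1\le s+1+D\le n)/\sigma_s$ and $\Lambda=\ln(1+n/T)$. The probability equals 1 for $0\le s\le n-T$, so $\sum_s\omega_s=\Lambda+O(1)$. By concavity,

$$\sum_tE\ln Z_{t-1-D}\le\sum_{t=1}^n\ln(t+2T-1-\bar d)+\sum_s\omega_s(Z_s-\sigma_s).$$

The first sum on the right is at most $\ln n!+(2T-1-\bar d)\Lambda+O(T)$.

In the second sum, the unfiltered counts, the constants $\kappa/2$, and $-\sigma_s$ together contribute $(k\kappa/2-2T)\Lambda+O(kT)$. The last two terms of $c_s$ contribute at most $kT$ and $kM_0$.

It remains to account for the filters. An occurrence in epoch $i$, at a time $t>M_i$, contributes $\sum_j(h_i)_j\omega_{t+j}$. If $t+L_i\le n-T$, this equals $h_i(1)\omega_t+O(L_i^2/M_i^2)$. For the other $O(L_i)$ times, the error is $O(L_i/M_i)$. By (6) and (9), $h_i(1)\le\bar d-\frac{\kappa-1}2+\epsilon_i$. By Lemma 2, $\bar d-\frac{\kappa-1}2\ge0$. All the filters together thus contribute at most $(\bar d-\frac{\kappa-1}2)\Lambda+O(T+k\Delta)$.

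Adding these terms gives

$$\sum_tE\ln Z_{t-1-D}\le\ln n!+\frac{\kappa(k-1)-1}2\Lambda+O(kM_0+k\Delta). \tag{13}$$

The best constant predictor loses $n\ln n-\sum_xN_n(x)\ln N_n(x)$. By (12), (13), and Stirling's formula, the redundancy is at most

$$\frac{\kappa(k-1)}2\ln n+kI+O(kM_0+k\Delta). \tag{14}$$

*Part (b).* Fix $\epsilon>0$. A long enough truncation of a filter from Lemma 2 satisfies (9) in every epoch, with $\epsilon_i=\epsilon$, constant $L_i$, and a suitable $M_0$. Since $c_s\ge1/2$, we may take $I=M_0\ln(2M_0)$. Also, $\Delta$ is at most $\epsilon\log_2n$ plus a term independent of $n$. Letting $\epsilon\to0$ proves (b).

*Upper bound in (a).* Use Lemma 3 with $J=\lfloor2^{i/6}\rfloor$ in epoch $i$, and take $L_i=11T2^{i/4}$ and $M_0=88T$. Then $\Delta=O(T)$. It remains to show that $I=O(T)$.

Let $m\le M_0$ and $t=t_m$, so that $s$ is uniform on $\{t-T,\dots,t-1\}$. Let $r$ be the number of occurrences of $x$ in this window. If $r\le m/4$, then $c_s(x)\ge m-\frac12-r\ge m/4$, and the term of $I$ is at most $\ln4$.

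Otherwise, put $y=1+\ln(\sigma_t/T)$ and $u=m/T$. We have $c_s(x)\ge T/y^2$ throughout the window. At the $r$ occurrence times, $c_s(x)\ge\sigma_s\ge Te^{y-2}$. Since $u/4<r/T\le1$,

$$E\ln\frac{\nu_m}{c_s(x)}\le\ln(uy^2)-\frac rT(y-2)\le\ln\frac1u+2\ln(uy)-\frac{uy}4+2\le\ln\frac Tm+O(1).$$

Summing over $m\le88T$ gives $I=O(T)$, and (14) gives the stated bound.

*Lower bound in (a).* Draw $\theta$ uniformly from the simplex, and draw $X^n$ i.i.d. from $\theta$. The best constant predictor loses no more than $\theta$ does. On any later symbol, the expected excess loss of $\phi_s$ over $\theta$ is at least the mutual information $I(\theta;X_{s+1}|X^s)$ if $s\ge0$, and at least $I(\theta;X_1)$ if $s<0$. The indices $s<0$ have total weight $(T-1)/2$, and each $0\le s\le n-T$ has weight 1. Therefore

$$R_T^*(n)\ge\frac{T-1}2I(\theta;X_1)+I(\theta;X^{n-T+1}).$$

The empirical frequencies of $m$ samples estimate $\theta$ with mean squared error at most $1/m$. The Gaussian maximum-entropy bound then gives $I(\theta;X^m)\ge\frac{k-1}2\ln m-O_k(1)$, which completes the proof. □

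## V. When staleness is not free

**Theorem 4.** *Fix an age law $a$.*

*(a) For every $\epsilon>0$, there is a game with a finite alphabet and bounded loss such that $R(n)\le\sqrt n$ for all $n$, and $R_a(n)\ge(1-\epsilon)\sqrt{\kappa n}$ for all large $n$. Thus $\kappa$ cannot be replaced by a smaller number in Theorem 2.*

*(b) For binary sequences, under either Hamming or logarithmic loss, $R_a(n)/R(n)\to1$ if and only if $A$ has no zero in the open unit disk.*

*Proof:* With $B$ and $C_0$ as in the proof of Lemma 2, let $q(z)=(1-zB(z))/(1-z)$. Its coefficients are real and decay exponentially. We claim that

$$\sum_ja_jq_{i+j}=0\quad(i\ge1),\qquad\sum_jq_j=\sum_jq_j^2=\kappa. \tag{15}$$

On the circle, $q\bar B=\bar q$, and so $q\bar A=\overline{qC_0}$. Neither function has Fourier coefficients of positive index. This gives the first identity, and also $\sum_jB_jq_{i+j}=0$ for $i\ge1$. Summing the latter over $i$, and using $q_l=1-\sum_{j<l}B_j$, gives $\sum_lq_l(1-q_l)=0$. Finally, $q(1)=1+B'(1)=\kappa$.

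(a) Let the actions be the unit ball of $\mathbb R^m$, with loss $-b\cdot x$. Let the alphabet be a finite subset of the ball whose convex hull contains the ball of radius $1-\epsilon$. Online gradient descent gives $R(n)\le\sqrt n$ [17].

Let $\xi_t$ be the basis vector of index $t\bmod m$, multiplied by an independent uniform sign. Put $y_t=\sum_{j<t}q_j\xi_{t-j}$. Any $m$ consecutive $\xi_t$ are orthogonal, so for large $m$,

$$\|y_t\|\le\sqrt\kappa+\sum_{j\ge m}|q_j|\le(1+\epsilon)\sqrt\kappa.$$

Using fresh randomness, draw $x_t$ from the alphabet with mean $cy_t$, where $c=(1-\epsilon)/((1+\epsilon)\sqrt\kappa)$.

By (15), $\sum_ja_jx_{s+1+j}$ has mean zero given $x^s$ and the first $s$ signs, for $0\le s\le n-T$. Every strategy therefore has expected loss $O(T)$. By Jensen's inequality, the best constant action has expected gain

$$E\Big\|\sum_tx_t\Big\|\ge c\kappa\,E\Big\|\sum_t\xi_t\Big\|-O(1).$$

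By the central limit theorem, $E\|\sum_t\xi_t\|\ge(1-\epsilon)\sqrt n$ when $m$, and then $n$, is large. Adjusting $\epsilon$ proves (a).

(b) If $\kappa=1$, the claim follows from Theorems 2 and 3, together with $R_a\ge R$, which holds by convexity of the loss.

Suppose $\kappa>1$. For a small $c>0$, let $r_j=cq_j/(\kappa-1)$ for $j\ge1$. Since $q_0=1$, we have $\sum_jr_j=c$ and $\sum_j|r_j|=O(c)$. For $|\theta-\frac12|\le c$, generate bits according to

$$\Pr(x_t=1\mid x^{t-1})=m_t=\theta+\sum_{j=1}^{t-1}r_j\xi_{t-j},\qquad\xi_t=x_t-m_t .$$

Then $m_t=\frac12+O(c)$. The $\xi_t$ are martingale differences with conditional variances at least $\sigma^2=\frac14-O(c^2)$. By (15),

$$\sum_ja_jE_\theta[x_{s+1+j}\mid x^s]=\theta,\qquad0\le s\le n-T. \tag{16}$$

For Hamming loss, take $\theta=\frac12$. By (16), every strategy has expected loss $n/2+O(1)$. The best constant predictor loses $n/2-|\sum_t(x_t-\frac12)|$, and

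$$\sum_t\Big(x_t-\frac12\Big)=(1+c)\sum_t\xi_t+O(1).$$

Replace the $\xi_t$ one at a time by Gaussians of variance $\sigma^2$, using the test functions $z\mapsto E|z+\sigma\sqrt{n-t+1}\,G|$. These functions are convex, and their third derivatives are $O(1/(n-t+1))$. Hence $E|\sum_t\xi_t|\ge\sigma\sqrt{2n/\pi}-O(\ln n)$. It follows that

$$\liminf R_a(n)/R(n)\ge2\sigma(1+c),$$

which exceeds 1 for small $c$.

For logarithmic loss, give $\theta$ a prior on $[\frac12-c,\frac12+c]$ that vanishes at the endpoints and has finite Fisher information $J_*$. Since $E_\theta x_t=\theta$, the expected empirical entropy is at most the binary entropy of $\theta$. By (16) and Pinsker's inequality, the expected redundancy is at least

$$2\sum_{s=0}^{n-T}E(\phi_s(1)-\theta)^2-O(1).$$

The derivatives $\dot m_t=\partial m_t/\partial\theta$ satisfy $\dot m_t=1-\sum_{j<t}r_j\dot m_{t-j}$. They are thus deterministic, and they tend to $1/(1+c)$ because $\sum_j|r_j|<1$. The Fisher information of $x^s$ therefore satisfies, uniformly in $\theta$,

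$$J_s\le(1+o(1))\frac{s}{\sigma^2(1+c)^2}.$$

The van Trees inequality [19] states that every estimator based on $x^s$ has Bayes mean squared error at least $1/(EJ_s+J_*)$. Summing over $s$ gives

$$\liminf R_a(n)/R(n)\ge4\sigma^2(1+c)^2,$$

which again exceeds 1 for small $c$. □

Two questions remain open. We do not know whether a logarithmic factor is needed in the additive term of Theorem 1. Also, although $\kappa$ is exact over the class of all games, we have not determined the leading constants of the two binary games for a general age law with $\kappa>1$.
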